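\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\muhat}{\widehat\mu}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\by}{\mathbf y}
\newcommand{\cN}{\mathcal N}
\newcommand{\len}{\operatorname{length}}
\newcommand{\Chull}{C_{\mathrm{hull}}}
\newcommand{\Crange}{C_{\mathrm{range}}}

\title{Accuracy Implies Coverage: Wild-Bootstrap Bias Cushions\\ for Arbitrary Prediction Rules}
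\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The TabCUQ interval of Shi, Liu and Guo accounts for the bias of a pretrained predictor by adding the largest displacement among $B$ wild-bootstrap estimates to a Wald interval. The method is meant for tabular foundation models, but its coverage theorem concerns only the Nadaraya--Watson estimator. We prove a finite-sample coverage bound for every measurable prediction rule. Suppose that a rule estimates the conditional mean to within $\kappa$ over a $\beta$-H\"older neighborhood in dimension $d$. Then the interval covers as soon as $\log B$ exceeds a constant multiple of $1+n\kappa^{2+d/\beta}$, and the procedure uses neither $\kappa$ nor $\beta$. We find the exact leading constant of this threshold. With a fixed or independent pilot, accuracy is the only hypothesis on the rule: we need no linearity, stability, limit distribution or bootstrap consistency. With a cross-fitted pilot, the accuracy must survive label changes of the size of the pilot error, and we show that this requirement cannot be dropped. For rate-optimal rules, a fixed number of perturbations gives valid intervals of minimax-order length, with no logarithmic factor. The results extend to arbitrary learners of conditional average treatment effects.
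\end{abstract}

\section{Introduction}

An analyst with a small labeled table can now obtain a regression estimate from a pretrained network such as TabPFN \citep{hollmann2025} without fitting a model. The table serves as the \emph{context}, and the network returns an estimate $\muhat(x)$ of the conditional mean $\mu(x)$ at a \emph{query} $x$. Deciding whether $\mu(x)$ exceeds a threshold calls for a confidence interval. Such an interval has to allow for the bias of the estimate as well as its variation across contexts. For a network, no formula is available for either.

\citet{shi2026} propose a simple construction, TabCUQ. It flips the signs of the residuals at random, reruns the predictor $B$ times, and widens the resulting Wald interval by the largest displacement observed. They call this displacement the bias cushion. Their experiments show good coverage for several foundation models. Their theory treats the Nadaraya--Watson estimator with bandwidth $h$ and a $\beta$-H\"older regression function on $\R^d$. Their Theorem~2 asserts that
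\begin{equation}\label{eq:source}
 \frac{nh^{2\beta+d}}{\log B}\to0
 \quad\Longrightarrow\quad
 \text{asymptotic coverage, with length } O_p\Bigl(\sqrt{\log B/(nh^d)}\Bigr).
\end{equation}
We read the condition as including $B\to\infty$, which it implies unless the bandwidth undersmooths. The analysis rests on an exact decomposition of a weighted average into bias and noise, and the authors claim no guarantee for other predictors.

We show that the cushion works for a reason unrelated to weighted averages. Among many random sign patterns, a few look as though they came from a regression function with a small bump at $x$. A rule that is accurate for such functions must respond to the bump. The perturbed estimates of an accurate rule are therefore forced to spread out, and their spread exceeds the error of the rule once $B$ is large enough.

\subsection{Main results and contributions}

Our first contribution is a coverage theorem for arbitrary rules (Theorems~\ref{thm:cushion} and~\ref{thm:coverage}). Let the rule have error at most $\kappa$, with probability $1-\eta$, over a H\"older neighborhood with exponent $\beta>0$ and radius $L$. Let the residuals come from a fixed pilot whose error at $x$ is at most $a\kappa$, where $0\le a\le1$. For small $\kappa$, the probability of noncoverage is at most
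\[
 2\eta+4\exp\Bigl[-\Bigl\{\sqrt{\log B}-(1+o(1))\sqrt{I_n\bigl((1+a)\kappa\bigr)}\Bigr\}_+^2\Bigr],
 \qquad
 I_n(t)=\frac{\Lambda f_X(x)}{2\sigma^2(x)L^{d/\beta}}\;n\,t^{2+d/\beta}.
\]
Here $f_X$ is the design density, $\sigma^2$ is the noise variance, and $\Lambda$ depends only on $\beta$ and $d$. The bound with $a=1$, and $3\eta$ in place of $2\eta$, holds without any condition on the pilot's error at $x$. It applies even to the pilot that is identically zero. When $\kappa\asymp h^\beta$ we have $I_n(\kappa)\asymp nh^{2\beta+d}$, so the condition in \eqref{eq:source} is one instance of a condition that applies to all rules.

Our second contribution is that the threshold is exact (Theorem~\ref{thm:sharp}). Suppose that $I_n((1+a)\kappa)$ diverges and $\log B$ falls short of it by any fixed fraction. Then there is a rule with accuracy $\kappa$ for which the coverage of TabCUQ tends to zero. This holds for all $\beta$, $d$ and $a$.

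Third, for any rate-optimal rule a fixed $B$ gives valid intervals of length $O_p(n^{-\beta/(2\beta+d)})$ (Corollary~\ref{cor:rates}). For kernel regression with $\beta\le1$ we recover \eqref{eq:source} under a weaker condition on $B$, which removes the diverging factor from the length (Corollary~\ref{cor:kernel}). This is the whole range in which \eqref{eq:source} holds nontrivially under the assumptions stated by \citet{shi2026}. For $\beta>2$ no kernel satisfies those assumptions, and for $1<\beta\le2$ we give a counterexample (Proposition~\ref{prop:kernel}). Our general theorems hold for every $\beta>0$.

These results reduce the validity of the interval to the accuracy of the predictor. They do not establish that any particular released network is accurate.

\subsection{Relation to existing work}

The perturbations are those of the wild bootstrap \citep{wu1986,mammen1993}, and the cushion is due to \citet{shi2026}. For kernel and local polynomial estimators, intervals of optimal order are already available through bounds on the worst-case bias \citep{donoho1994,armstrong2020}, robust bias correction \citep{calonico2018} and prepivoting \citep{cavaliere2025}. These methods use the linear form of the estimator. We do not improve on their constants for linear smoothers. What is new here is that the form of the estimator plays no role.

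Several methods treat the estimator as a black box. The HulC of \citet{kuchibhotla2024} takes the convex hull of estimates from disjoint batches. It needs a median bias bounded away from $1/2$, which has to be verified or estimated for the estimator at hand. We also use a hull, but we derive the corresponding property of the perturbed estimates from accuracy alone, and the estimate keeps the full context. Wild refitting \citep{wainwright2025} uses sign flips to bound the in-sample mean-squared error, under firm non-expansiveness and symmetric noise. It does not give an interval at a point. \citet{zheng2025} obtain coverage from the event that at least one of many noise injections is favorable. Their analysis is rigorous for the Lasso, and they describe their justification for general learners as informal. For tabular foundation models, \citet{nagler2025} construct martingale posteriors, and \citet{ye2026} train a network to output intervals calibrated on simulated tasks.

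The principle that an accurate estimator must fluctuate comes from lower bounds on the bias--variance trade-off \citep{low1995,derumigny2023} and from the constrained risk inequality of \citet{brown1996}. Those results concern the sampling distribution, which is not observed. We prove a counterpart for the observable distribution of sign flips and use it to obtain coverage. The count of draws needed to imitate a tilted law follows the covering argument of rate--distortion theory \citep[Section~10.5]{cover2006}; see also \citet{chatterjee2018}. The constant $\Lambda$, and the linear test in our sharpness proof, come from the theory of optimal recovery \citep{donoho1994}.

\section{Uncertainty Quantification for General Prediction Rules}
\label{sec:setup}

\subsection{Prediction rules and inferential targets}

Let the context $D_n=(\bX,\bY)=\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d.\ sample from a law $P$ on $\R^d\times\R$ with $\E|Y|<\infty$. Write $\mu(u)=\E[Y\mid X=u]$, $\sigma^2(u)=\operatorname{Var}(Y\mid X=u)$ and $\varepsilon_i=Y_i-\mu(X_i)$. The target is $\mu(x)$ at a fixed query $x$. A \emph{prediction rule} is a measurable real function $T$ of the context, and $\muhat(x)=T(\bX,\bY)$. It may be a network with frozen weights, or a complete pipeline that includes tuning and model selection.

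For $\beta,L>0$ and $\ell=\lceil\beta\rceil-1$, let $\Sigma(\beta,L)$ be the class of $\ell$ times continuously differentiable functions $g:\R^d\to\R$ such that
\[
 |D^\gamma g(u)-D^\gamma g(u')|\le L\|u-u'\|^{\beta-\ell}\qquad\text{for all } u,u'\in\R^d,\ |\gamma|=\ell .
\]
Define
\begin{equation}\label{eq:Lambda}
 \Lambda=\inf\Bigl\{\int\psi^2:\ \psi\in\Sigma(\beta,1),\ \psi(0)=1,\ \psi\text{ has compact support}\Bigr\}.
\end{equation}
Lemma~\ref{lem:Lambda} shows that $0<\Lambda<\infty$. For $\beta\le1$ every feasible $\psi$ satisfies $|\psi(u)|\ge(1-\|u\|^\beta)_+$, and the right side is itself feasible. In that case $\Lambda=2\beta^2V_d/\{(d+\beta)(d+2\beta)\}$, where $V_d$ is the volume of the unit ball.

\subsection{Challenges for general rules}

A standard bootstrap argument shows that the conditional law of the perturbed estimate approximates the law of the original one. This is unavailable for a general rule, whose error may have no limit law and may be mostly bias. The usual two-point argument does not apply directly either. Given the data, the perturbed outcomes lie on the $2^n$ vertices of a box, and a shift of the regression function moves them off those vertices.

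We leave the vertices in place and change the probabilities of the signs. The tilt is chosen so that, after averaging over the data, the perturbed context is exactly an i.i.d.\ sample from another regression model. The accuracy of the rule can then be applied to that model.

\section{Method}
\label{sec:method}

\subsection{Perturbation design}

Take pilot values $\widehat m_1,\dots,\widehat m_n$ and a centering constant $\widehat c$. Let $B\ge2$, and let $v_{i,b}$ be i.i.d.\ uniform signs, independent of everything else. For $1\le b\le B$ set
\begin{equation}\label{eq:perturb}
 e_i=Y_i-\widehat m_i-\widehat c,\qquad Y_{i,b}=\widehat m_i+v_{i,b}e_i,\qquad \muhat_b(x)=T(\bX,\bY_b).
\end{equation}
Our theorems allow any pilot. Three choices are of particular interest.
\begin{enumerate}[leftmargin=2.6em]
 \item[(F)] \emph{Fixed pilot.} Here $\widehat m_i=m(X_i)$ for a fixed function $m$, and $\widehat c=0$. The choice $m=0$ is allowed. A pilot fitted on independent data is covered by conditioning on it.
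 \item[(C)] \emph{Cross-fitted pilot.} The $\widehat m_i$ are five-fold out-of-fold predictions, and $\widehat c=n^{-1}\sum_i(Y_i-\widehat m_i)$. This is Algorithm~1 of \citet{shi2026}.
 \item[(K)] \emph{Kernel pilot.} The rule is the Nadaraya--Watson estimator, $\widehat m_i=\muhat(X_i)$, and $\widehat c$ is as in (C). This is the setting of \eqref{eq:source}.
\end{enumerate}

\subsection{Bias cushion and confidence intervals}

Let $\widehat s(x)$ be the sample standard deviation of $\muhat_1(x),\dots,\muhat_B(x)$. The cushion and the TabCUQ interval are
\[
 \widehat r(x)=\max_b|\muhat_b(x)-\muhat(x)|,\qquad
 C_\alpha=\bigl[\muhat(x)\pm\{z_{1-\alpha/2}\widehat s(x)+\widehat r(x)\}\bigr].
\]
We prove coverage for two shorter intervals. With the half-range $\widehat q(x)=\frac12\{\max_b\muhat_b(x)-\min_b\muhat_b(x)\}$, they are
\[
 \Crange=\bigl[\muhat(x)\pm\widehat q(x)\bigr],\qquad
 \Chull=\bigl[\min_b\muhat_b(x),\ \max_b\muhat_b(x)\bigr].
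\]
Every $\muhat_b(x)$ is within $\widehat r(x)$ of $\muhat(x)$ and within $\widehat q(x)$ of the midpoint of $\Chull$. Hence
\begin{equation}\label{eq:nest}
 \widehat q(x)\le\widehat r(x),\qquad \Crange\cup\Chull\subseteq C_\alpha,\qquad \widehat s(x)\le\sqrt2\,\widehat q(x).
\end{equation}
A coverage bound for either shorter interval is thus also a bound for TabCUQ.

\section{Theory}
\label{sec:theory}

All proofs not given in this section are in the appendix.

\subsection{Accuracy and tilted laws}

Fix a deterministic function $m$ with $\E|m(X)|<\infty$, called the \emph{anchor}, and put $Z=Y-m(X)$. In design (F) the anchor is the pilot. In designs (C) and (K) we take $m=\mu$, which is used only in the analysis.

Changes in the labels are measured by a seminorm $\|\cdot\|_{\bX}$ on $\R^n$. It may depend measurably on $\bX$, it is invariant under sign changes of the coordinates, and it satisfies $\|(1,\dots,1)\|_{\bX}\le1$. The default is the maximum norm. The \emph{pilot discrepancy} is
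\[
 \Delta=2\bigl\|(\widehat m_i-m(X_i))_{i\le n}\bigr\|_{\bX}+|\widehat c|.
\]

\begin{definition}[Accuracy]\label{def:acc}
Let $Q$ be a law with regression function $\mu_Q$. The rule $T$ is \emph{$(\kappa,\eta,\delta)$-accurate at $Q$} if there is a measurable set $G$ of contexts with $Q^n(G)\ge1-\eta$ such that
\[
 |T(\bX,\by)-\mu_Q(x)|\le\kappa\qquad\text{whenever }(\bX,\bY)\in G\text{ and }\|\by-\bY\|_{\bX}\le\delta .
\]
\end{definition}

In design (F) we have $\Delta=0$, and we use $\delta=0$ with the maximum norm. The definition then says only that $Q^n\{|T-\mu_Q(x)|>\kappa\}\le\eta$.

Call a measurable function $g$ \emph{admissible} if $|g(X)|<\E[\,|Z|\mid X]$ almost surely on $\{g(X)\ne0\}$. When $\E[\,|Z|\mid X=u]>0$, the map $\lambda\mapsto\E[Z\tanh(\lambda Z)\mid X=u]$ is odd, continuous and strictly increasing, with limits $\pm\E[\,|Z|\mid X=u]$. So there is a measurable function $\lambda_g$, equal to zero where $g$ is zero, with
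\begin{equation}\label{eq:lambda}
 \E[Z\tanh\{\lambda_g(X)Z\}\mid X]=g(X).
\end{equation}
Given $(X,Y)\sim P$, draw a sign $v$ with conditional mean $\tanh\{\lambda_g(X)Z\}$. Let $Q_g$ be the law of $(X,m(X)+vZ)$, and put
\[
 I(g)=\frac n2\,\E\bigl[\lambda_g(X)^2Z^2\bigr].
\]
By \eqref{eq:lambda}, $Q_g$ has regression function $m+g$, and we always use this version. The pair $(X,|Y-m(X)|)$ has the same law under $Q_g$ as under $P$. Thus $Q_g$ has the design of $P$, and it inherits any bound on the moments or tails of $Z$.

\subsection{Bias bound, coverage and width}

\begin{theorem}[Accuracy forces a large cushion]\label{thm:cushion}
Let $g$ be admissible with $I(g)<\infty$. Let $T$ be $(\kappa,\eta,\delta)$-accurate at $Q_g$ and at $Q_{-g}$. For every $n$ and $B$, with probability at least
\[
 1-2\eta-\Pp(\Delta>\delta)-4\exp\Bigl\{-\bigl(\sqrt{\log B}-\sqrt{I(g)}\bigr)_+^2\Bigr\},
\]
we have
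\[
 \max_b\muhat_b(x)\ge m(x)+g(x)-\kappa
 \qquad\text{and}\qquad
 \min_b\muhat_b(x)\le m(x)-g(x)+\kappa .
\]
On this event, $\widehat r(x)\ge\widehat q(x)\ge g(x)-\kappa$.
\end{theorem}

The theorem involves no smoothness class and no symmetry of the noise, and it uses the accuracy of the rule at only two laws. To obtain explicit budgets we take $g$ to be a H\"older bump, under the following local conditions.

\begin{assumption}[Design and noise near the query]\label{ass:local}
On a neighborhood $\mathcal U$ of $x$, the feature $X$ has a density $f_X$, and $\E[Z^4\mid X=u]\le C<\infty$. The functions $f_X$ and $\sigma^2$ are continuous and positive at $x$.
\end{assumption}

Let $\cN(\beta,L)$ consist of $P$ and all laws $Q_g$ for which $g\in\Sigma(\beta,L)$ is admissible and vanishes outside the unit ball around $x$. If $\mu$ and $m$ lie in a bounded H\"older ball, this neighborhood is contained in a standard model, with the same design, a larger H\"older ball, and noise restricted through its moments or tails. Put
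\begin{equation}\label{eq:In}
 I_n(t)=\frac{\Lambda f_X(x)}{2\sigma^2(x)L^{d/\beta}}\;n\,t^{2+d/\beta}.
\end{equation}

\begin{theorem}[Coverage and width for an arbitrary rule]\label{thm:coverage}
Let Assumption~\ref{ass:local} hold, and let $\beta,\zeta>0$. There is a constant $c_0>0$, depending only on $\zeta,\beta,d,\mathcal U,C,f_X$ and $\sigma^2$, with the following property. Let $L>0$ and $0<\kappa\le c_0\min(1,L)$, and let $T$ be $(\kappa,\eta,\delta)$-accurate at every law in $\cN(\beta,L)$. Write
\[
 p(t)=\Pp(\Delta>\delta)+4\exp\Bigl[-\bigl\{\sqrt{\log B}-(1+\zeta)\sqrt{I_n(t)}\bigr\}_+^2\Bigr].
\]
Then the following statements hold for every $n$ and $B$.
\begin{enumerate}[label=(\alph*)]
 \item With probability at least $1-3\eta-p(2\kappa)$,
 \[
  |\muhat(x)-\mu(x)|\le\kappa\le\widehat q(x)\le\widehat r(x),
  \qquad\text{and hence}\qquad \mu(x)\in\Crange\subseteq C_\alpha .
 \]
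 \item If $|m(x)-\mu(x)|\le a\kappa$ for some $a\in[0,1]$, then
 \[
  \Pp\{\mu(x)\in C_\alpha\}\ge\Pp\{\mu(x)\in\Chull\}\ge1-2\eta-p\bigl((1+a)\kappa\bigr).
 \]
 \item If $T$ is also $(\kappa',\eta/B,\delta)$-accurate at $Q_0$, then with probability at least $1-2\eta-\Pp(\Delta>\delta)$,
 \[
  \len(\Crange)=\len(\Chull)\le2\kappa',\qquad
  \tfrac12\len(C_\alpha)\le(1+\sqrt2\,z_{1-\alpha/2})\kappa'+\kappa+|m(x)-\mu(x)|.
 \]
\end{enumerate}
\end{theorem}

The constant $c_0$ does not depend on $\mu$. The bounds are therefore uniform over all regression functions for which the hypotheses hold.

For asymptotic statements, let $T$, $m$, $B$ and $L=L_n$ depend on $n$, with the quantities in Assumption~\ref{ass:local} fixed. We say that the procedure \emph{has rate $\kappa_n$} if, for every $\eta>0$, there are $M<\infty$ and $\delta_n\ge0$ such that, for all large $n$, $\Pp(\Delta>\delta_n)\le\eta$ and $T$ is $(M\kappa_n,\eta,\delta_n)$-accurate on $\cN(\beta,L_n)$.

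\begin{corollary}[Budgets and optimal length]\label{cor:rates}
Let Assumption~\ref{ass:local} hold, and let the procedure have rate $\kappa_n=o(\min(1,L_n))$. Put $J_n=1+n\kappa_n^2(\kappa_n/L_n)^{d/\beta}$. For each $\alpha\in(0,1)$ there is $A<\infty$ such that $\log B\ge AJ_n$ implies
\[
 \liminf_n\Pp\{\mu(x)\in C_\alpha\}\ge\liminf_n\Pp\{\mu(x)\in\Crange\}\ge1-\alpha .
\]
Both probabilities tend to one if $\log B/J_n\to\infty$. If $B$ is fixed, then $\len(\Crange)=O_p(\kappa_n)$ and $\len(C_\alpha)=O_p(\kappa_n+|m(x)-\mu(x)|)$.
\end{corollary}

Take $L$ fixed. At the minimax rate $\kappa_n=n^{-\beta/(2\beta+d)}$, the sequence $J_n$ is bounded. A fixed $B$ then gives coverage with length $O_p(n^{-\beta/(2\beta+d)})$, which is the optimal order for honest intervals \citep{donoho1994,low1997}. The constant $A$ depends on unknown quantities, but any sequence $B\to\infty$ gives coverage without knowledge of them. At the adaptive rate $\kappa_n=(\log n/n)^{\beta/(2\beta+d)}$ we have $J_n\asymp\log n$ for every $\beta$, so a polynomial budget suffices.

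In design (F), the procedure has rate $\kappa_n$ as soon as the error of $T$ is $O_p(\kappa_n)$ uniformly over $\cN(\beta,L_n)$. With $m=0$, every rate-optimal estimator therefore yields a valid interval $\Crange$ of optimal order. The interval is centered at that estimator and involves no sample splitting.

In design (C), suppose in addition that $\E\varepsilon_1^2<\infty$, that $\kappa_n\ge n^{-1/2}$, and that for a constant $\Gamma$,
\begin{equation}\label{eq:lip}
 \max_i|\widehat m_i-\mu(X_i)|=O_p(\kappa_n),\qquad |T(\bX,\by)-T(\bX,\by')|\le\Gamma\max_i|y_i-y_i'| .
\end{equation}
Then $\Delta\le3\max_i|\widehat m_i-\mu(X_i)|+|n^{-1}\sum_i\varepsilon_i|=O_p(\kappa_n)$. Also $(\kappa,\eta,0)$-accuracy implies $(\kappa+\Gamma\delta,\eta,\delta)$-accuracy. So the unmodified algorithm of \citet{shi2026} has rate $\kappa_n$. The Lipschitz condition holds with $\Gamma=1$ for every rule that is nondecreasing in each label and equivariant under a common shift of the labels. Local medians and isotonic regression are nonlinear examples.

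\subsection{Sharpness of the perturbation budget}

Consider design (F) with $\eta\to0$ and $I_n(\kappa_n)\to\infty$. By Theorem~\ref{thm:coverage}(b), coverage tends to one if
\[
 \liminf_n\frac{\log B}{I_n((1+a)\kappa_n)}>1 .
\]
The next theorem shows that no smaller constant works for all accurate rules. This remains so when the pilot equals the true regression function, and when the term $z_{1-\alpha/2}\widehat s(x)$ is included.

\begin{theorem}[The threshold is exact]\label{thm:sharp}
Fix $\beta,L,\sigma>0$, $d\ge1$ and $a\in[0,1]$. Let $\kappa_n\to0$ with $n\kappa_n^{2+d/\beta}\to\infty$. Let $X$ be uniform on $[-\frac12,\frac12]^d$, let $x=0$, and let $Y=a\kappa_n+\varepsilon$ with independent $\varepsilon\sim N(0,\sigma^2)$. Use design (F) with $m=0$, and suppose that
\[
 \limsup_n\frac{\log B}{I_n((1+a)\kappa_n)}<1 .
\]
Then there are rules $T_n$ with the following two properties.
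\begin{enumerate}[label=(\roman*)]
 \item For every $M<\infty$, $\sup_QQ^n\{|T_n-\mu_Q(0)|>\kappa_n\}\to0$. The supremum is over all laws with this design, $\mu_Q\in\Sigma(\beta,L)$ and $\E_Q[Y^2\mid X]\le M$. For large $M$ these laws include $\cN(\beta,L)$.
 \item For every $\alpha\in(0,1)$, $\Pp\{\mu(0)\in C_\alpha\}\to0$.
\end{enumerate}
\end{theorem}

Design (C) needs some condition beyond accuracy on i.i.d.\ contexts, such as \eqref{eq:lip}. The reason is that a rule may be able to recognize a cross-fitted perturbation.

\begin{proposition}[The tolerance $\delta$ cannot be dropped]\label{prop:crossfit}
Let $X$ be uniform on $[0,1]$ and $x=1/2$. There is a rule that, on every i.i.d.\ context of size $N\ge2$ with this design, is almost surely within $1/N$ of the box-kernel estimator with bandwidth $N^{-1/3}$, and for which the following holds. If $Y$ is a uniform sign independent of $X$, then design (C) gives $\limsup\Pp\{\mu(x)\in C_\alpha\}\le1/2$ as $n\to\infty$ through multiples of five, for every choice of $B$.
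\end{proposition}

\subsection{Kernel regression}

Let $K_{\min}\mathbf 1\{\|u\|\le r_0\}\le K(u)\le K_{\max}\mathbf 1\{\|u\|\le1\}$ for positive constants $K_{\min},K_{\max},r_0$. For a bandwidth $h=h_n$, put
\[
 w_i(u)=\frac{K((X_i-u)/h)}{\sum_jK((X_j-u)/h)},\qquad \muhat(u)=\sum_iw_i(u)Y_i,\qquad b_n(x)=\sum_iw_i(x)\{\mu(X_i)-\mu(x)\},
\]
with $0/0=0$.

\begin{corollary}[Kernel regression]\label{cor:kernel}
Let $\mu\in\Sigma(\beta,L)$ with $\beta\le1$, let $\E[\varepsilon_1^4\mid X_1]\le C$, and let $f_X$ and $\sigma^2$ be continuous and positive at $x$. Use design (K) with $h\to0$ and $nh^d\to\infty$. For each $\alpha\in(0,1)$ there is $A<\infty$ such that $\log B\ge A(1+nh^{2\beta+d})$ implies
\[
 \liminf_n\Pp\bigl\{|b_n(x)|\le\widehat q(x),\ \mu(x)\in\Crange\bigr\}\ge1-\alpha,
 \qquad \len(C_\alpha)=O_p\Bigl(\sqrt{\log B/(nh^d)}\Bigr).
\]
The probability tends to one if $\log B/(1+nh^{2\beta+d})\to\infty$. For $h\asymp n^{-1/(2\beta+d)}$ a fixed $B$ suffices, and the length is then $O_p(n^{-\beta/(2\beta+d)})$.
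\end{corollary}

By \eqref{eq:nest}, this contains Theorems~1 and~2 of \citet{shi2026} for $\beta\le1$. Their Assumption~1 allows larger $\beta$, with a nonnegative kernel of order $\lceil\beta\rceil-1$ and a design density that is merely continuous at $x$. For $\beta>2$ it would require $\int u_1^2K(u)\,du=0$, which is impossible. In the remaining range a rough design density can make the bias much larger than $h^\beta$.

\begin{proposition}[Failure of \eqref{eq:source} for $1<\beta\le2$]\label{prop:kernel}
Let $1<\beta\le2$ and $0<\nu<\beta-1$. Take $d=1$, $x=0$, $\mu(u)=u$, independent standard normal noise, $K=\frac12\mathbf 1_{[-1,1]}$, and
\[
 f_X(u)=\tfrac12\{1+\operatorname{sgn}(u)|u|^\nu\}\,\mathbf 1\{|u|\le1\},\qquad h=n^{-1/(2\beta+1)},\qquad B=n .
\]
Then Assumption~1 of \citet{shi2026} holds and $nh^{2\beta+1}/\log B\to0$, but in design (K) we have $\Pp\{\mu(0)\in C_\alpha\}\to0$.
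\end{proposition}

\subsection{Conditional average treatment effects}

Let the features be $(X,W)$, where $W\in\{0,1\}$ is the treatment. Under the usual identification conditions, the conditional average treatment effect is $\tau(x)=\mu(x,1)-\mu(x,0)$. Let $T$ be any estimator of $\tau(x)$, for example a T-learner or a DR-learner \citep{kennedy2023} together with all of its nuisance fits. The perturbation \eqref{eq:perturb} leaves every $(X_i,W_i)$ unchanged.

\begin{corollary}[Arbitrary treatment-effect learners]\label{cor:cate}
In Definition~\ref{def:acc}, Theorems~\ref{thm:cushion} and~\ref{thm:coverage}, and Corollary~\ref{cor:rates}, replace the value of a function $F$ at the query by $F(x,1)-F(x,0)$. Impose Assumption~\ref{ass:local} on the treated arm, with $f_X(u)\Pp(W=1\mid X=u)$ in place of $f_X(u)$ and $\operatorname{Var}(Y\mid X=u,W=1)$ in place of $\sigma^2(u)$, there and in \eqref{eq:In}. Define $\cN(\beta,L)$ through the functions $(u,w)\mapsto wg(u)$. Then all the conclusions remain valid.
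\end{corollary}

In design (F), the budget therefore depends on the learner only through its accuracy. Its intermediate estimation steps need no separate analysis.

\appendix

\section{Proof of Theorem~\ref{thm:cushion}}

Write $I=I(g)$. We may assume $\log B>I$, since the bound is otherwise trivial. Put
\[
 s=\bigl(\sqrt{\log B}-\sqrt I\bigr)^2,\qquad y=2\sqrt{Is}+s/2,\qquad\text{so that}\qquad \log B=I+y+s/2 .
\]

\paragraph{Step 1: reduction to the anchor.}
Let $Z_i=Y_i-m(X_i)$. For $\mathbf v\in\{\pm1\}^n$, let $\bY^\circ(\mathbf v)$ have coordinates $m(X_i)+v_iZ_i$. Then
\[
 Y_{i,b}-Y_i^\circ(\mathbf v_b)=(1-v_{i,b})\{\widehat m_i-m(X_i)\}-v_{i,b}\widehat c .
\]
By the triangle inequality and sign invariance,
\begin{equation}\label{eq:close}
 \|\bY_b-\bY^\circ(\mathbf v_b)\|_{\bX}\le\Delta\qquad\text{for every }b .
\end{equation}
Let $G$ be the set in Definition~\ref{def:acc} for $Q_g$, and let $\mathcal E=\{\mathbf v:(\bX,\bY^\circ(\mathbf v))\in G\}$. The set $\mathcal E$ depends only on $D_n$. If $\Delta\le\delta$ and $\mathbf v_b\in\mathcal E$, then $\muhat_b(x)\ge m(x)+g(x)-\kappa$. We shall show that
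\begin{equation}\label{eq:miss}
 \Pp\{\mathbf v_b\notin\mathcal E\text{ for all }b\}\le\eta+2e^{-s}.
\end{equation}
Since $\lambda_{-g}=-\lambda_g$, we have $I(-g)=I$. The same argument for $-g$ gives an estimate that is at most $m(x)-g(x)+\kappa$, and a union bound proves the theorem.

\paragraph{Step 2: the tilt.}
Let $\pi$ be the uniform law on $\{\pm1\}^n$, and put $U_i=\lambda_g(X_i)Z_i$. Given $D_n$, define the probability law
\[
 \widetilde\pi(\mathbf v)=\pi(\mathbf v)e^{S(\mathbf v)},\qquad S(\mathbf v)=\sum_i\xi_i,\qquad
 \xi_i=\log(1+v_i\tanh U_i)=v_iU_i-\log\cosh U_i .
\]
Let $\widetilde\Pp$ be the joint law under which $D_n\sim P^n$ and $\mathbf v\mid D_n\sim\widetilde\pi$. Under $\widetilde\Pp$ the triples $(X_i,Y_i,v_i)$ are i.i.d., and $(\bX,\bY^\circ(\mathbf v))$ has law $Q_g^n$. Therefore
\begin{equation}\label{eq:good}
 \widetilde\Pp(\mathbf v\notin\mathcal E)\le\eta .
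\end{equation}

\paragraph{Step 3: the likelihood ratio.}
The conditional mean of $\xi_i$ given $U_i$ is $k(U_i)$, where $k(u)=u\tanh u-\log\cosh u$. Since $k(0)=0$ and $k'(u)=u/\cosh^2u$, we have $0\le k(u)\le u^2/2$. Also $k(u)\le u\tanh u$, so
\[
 \widetilde\E[\xi_i^2\mid U_i]=U_i^2(1-\tanh^2U_i)+k(U_i)^2\le U_i^2 .
\]
Thus the $\xi_i$ are independent, with $\xi_i\le\log2$, $\sum_i\widetilde\E\xi_i\le I$ and $\sum_i\widetilde\E\xi_i^2\le2I$. We use Bernstein's inequality in the following form \citep[Section~2.7]{boucheron2013}. If independent variables are bounded above by $c>0$ and their second moments sum to at most $V$, then their sum exceeds its mean by $y$ with probability at most $\exp\{-y^2/(2V+2cy/3)\}$. Here
\[
 y^2=2\sqrt{Is}\,y+sy/2\ge s(4I+y/2),\qquad \tfrac23\log2<\tfrac12 .
\]
It follows that
\begin{equation}\label{eq:lr}
 \widetilde\Pp(S>I+y)\le e^{-s}.
\end{equation}

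\paragraph{Step 4: covering.}
Let $\theta=\widetilde\pi(\mathcal E\cap\{S\le I+y\})$, a function of $D_n$ with values in $[0,1]$. Then $\pi(\mathcal E)\ge e^{-I-y}\theta$. Hence $B\pi(\mathcal E)\ge e^{s/2}\theta\ge s\theta$. By convexity of the exponential,
\[
 \Pp\{\mathbf v_b\notin\mathcal E\text{ for all }b\mid D_n\}=\{1-\pi(\mathcal E)\}^B\le e^{-s\theta}\le1-\theta+e^{-s}.
\]
By \eqref{eq:good} and \eqref{eq:lr}, $\E(1-\theta)\le\eta+e^{-s}$. This proves \eqref{eq:miss}. \qed

\section{Proofs of Theorem~\ref{thm:coverage} and Corollaries~\ref{cor:rates} and~\ref{cor:cate}}

Let $\mathbb B_R$ be the closed ball of radius $R$ at the origin, and define
\[
 \Lambda_R=\inf\Bigl\{\int_{\mathbb B_R}g^2:\ g\in\Sigma(\beta,1),\ g(0)\ge1\Bigr\}.
\]

\begin{lemma}\label{lem:Lambda}
We have $0<\Lambda<\infty$, and $\Lambda_R\to\Lambda$ as $R\to\infty$.
\end{lemma}

\begin{proof}
A sufficiently dilated smooth bump is feasible in \eqref{eq:Lambda}, so $\Lambda<\infty$. Clearly $\Lambda_R\le\Lambda$. On the ball of radius $\varrho$ around $u$, a function $g\in\Sigma(\beta,1)$ differs from its Taylor polynomial of degree $\ell$ by $O(\varrho^\beta)$. Equivalence of norms on polynomials of degree at most $\ell$ gives
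\begin{equation}\label{eq:taylor}
 \varrho^{|\gamma|}|D^\gamma g(u)|\le c\varrho^{-d/2}\|g\|_{L^2(u+\mathbb B_\varrho)}+c\varrho^\beta,\qquad|\gamma|\le\ell,
\end{equation}
with $c=c(\beta,d)$. Taking $\gamma=0$, $u=0$ and $c\varrho^\beta=1/2$ shows that $\Lambda>0$.

Let $R\ge2$, and let $g$ be feasible for $\Lambda_R$ with $\int_{\mathbb B_R}g^2\le\Lambda+1$. By \eqref{eq:taylor} with $\varrho=1$, the derivatives of $g$ of order at most $\ell$ are bounded on $\mathbb B_{R/2}$, uniformly in $g$ and $R$. Fix a smooth $\chi:\R^d\to[0,1]$ supported in $\mathbb B_{1/2}$ with $\chi(0)=1$, and put $\chi_R=\chi(\cdot/R)$. For $|\gamma|=\ell$, expand $D^\gamma(\chi_Rg)$ by the Leibniz rule. The term $\chi_RD^\gamma g$ vanishes outside $\mathbb B_{R/2}$. For $u'\in\mathbb B_{R/2}$ and any $u$, its increment is at most
\[
 \chi_R(u)|D^\gamma g(u)-D^\gamma g(u')|+|D^\gamma g(u')|\,|\chi_R(u)-\chi_R(u')|
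 \le\{1+O(R^{\ell-\beta})\}\|u-u'\|^{\beta-\ell}.
\]
Every other term is continuously differentiable, with supremum and gradient $O(1/R)$. Its H\"older constant is therefore $O(1/R)$. Hence $\chi_Rg\in\Sigma(\beta,L_R)$, where $L_R\to1$ does not depend on $g$. The function $u\mapsto(\chi_Rg)(L_R^{-1/\beta}u)/g(0)$ is feasible in \eqref{eq:Lambda}, so $\Lambda\le L_R^{d/\beta}\Lambda_R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Choose $\omega\in(0,1]$ with $(1+\omega)^2\le1+\zeta$. Choose $\psi$ feasible in \eqref{eq:Lambda} with $\int\psi^2\le(1+\omega)\Lambda$. For $0<t\le2\kappa$ put
\[
 H=(t/L)^{1/\beta},\qquad g(u)=t\,\psi\bigl((u-x)/H\bigr).
\]
Then $g\in\Sigma(\beta,L)$ and $g(x)=t$. Also $t\le2c_0$ and $H\le(2c_0)^{1/\beta}$. For small $c_0$, the support of $g$ lies in $\mathcal U$ and in the unit ball around $x$, and on that support
\[
 \sigma^2(u)\ge\frac{\sigma^2(x)}2,\qquad
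 \frac{f_X(u)}{\sigma^2(u)}\le(1+\omega)\frac{f_X(x)}{\sigma^2(x)},\qquad
 g(u)^2\le\frac{3\omega\sigma^6(u)}{8C}.
\]

Fix $u$ in the support. Let $V(u)=\E[Z^2\mid X=u]\ge\sigma^2(u)$ and $\lambda=(1+\omega)|g(u)|/V(u)$. Since $\tanh z\ge z-z^3/3$ for $z\ge0$,
\[
 \E[Z\tanh(\lambda Z)\mid X=u]\ge\lambda V(u)-\frac{C\lambda^3}3
 \ge(1+\omega)|g(u)|-\frac{8C|g(u)|^3}{3V(u)^3}\ge|g(u)| .
\]
Thus $\pm g$ are admissible and $|\lambda_g(u)|\le\lambda$. Consequently
\[
 I(g)\le(1+\omega)^2\,\frac n2\int\frac{g^2f_X}{V}
 \le(1+\omega)^4\,\frac{\Lambda f_X(x)}{2\sigma^2(x)}\,nt^2H^d\le(1+\zeta)^2I_n(t).
\]
By Theorem~\ref{thm:cushion}, for each $t\in[\kappa,2\kappa]$,
\begin{equation}\label{eq:hull}
 \Pp\bigl\{[m(x)\pm(t-\kappa)]\subseteq\Chull\bigr\}\ge1-2\eta-p(t).
\end{equation}

Part (a) follows from \eqref{eq:hull} with $t=2\kappa$, accuracy at $P$, and \eqref{eq:nest}. Part (b) is \eqref{eq:hull} with $t=(1+a)\kappa$. For (c), each context $(\bX,\bY^\circ(\mathbf v_b))$ has law $Q_0^n$. By \eqref{eq:close} and a union bound, with the stated probability we have $\max_b|\muhat_b(x)-m(x)|\le\kappa'$ and $|\muhat(x)-\mu(x)|\le\kappa$. On this event $\widehat q(x)\le\kappa'$, $\widehat s(x)\le\sqrt2\kappa'$ and $\widehat r(x)\le\kappa'+|m(x)-\mu(x)|+\kappa$.
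\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Apply Theorem~\ref{thm:coverage}(a) with $\zeta=1$, $\eta=\alpha/8$ and $\kappa=M\kappa_n$. We have $4I_n(2M\kappa_n)\le cJ_n$ for a constant $c$, and $J_n\ge1$. For large $n$, the failure probability is therefore at most $\alpha/2+4\exp\{-(\sqrt A-\sqrt c)_+^2\}$. This is below $\alpha$ when $A$ is large. Since $\Crange$ does not depend on $\alpha$, its coverage tends to one when $\log B/J_n\to\infty$. For fixed $B$, use the definition of the rate at level $\eta/B$ and apply part (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cate}]
The proof of Theorem~\ref{thm:cushion} uses no structure of the feature space. It uses the target only through its values at $m+g$ and $m-g$, so it applies to any linear functional of the regression function. In the proof of Theorem~\ref{thm:coverage}, use the bump $(u,w)\mapsto wt\psi((u-x)/H)$. It changes the target by $t$, and its tilt vanishes on the control arm. The bound on $I(g)$ is then the same integral over the treated arm. The rest is unchanged.
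\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

Write $\kappa=\kappa_n$. By Lemma~\ref{lem:Lambda}, we can fix a small $\omega\in(0,1/7)$ and a large $R$ such that, with
\[
 t=(1+a-7\omega)\kappa,\qquad H=(t/L)^{1/\beta},\qquad E_n=\frac{\Lambda_R\,nt^2H^d}{2\sigma^2},
\]
we have $\log B\le(1-\omega)^3E_n$ for large $n$. Note that $E_n\to\infty$, $H\to0$ and $nH^d\to\infty$. Below, ``uniformly'' refers to the class of laws in (i).

\paragraph{Step 1: a linear test.}
The restrictions to $\mathbb B_R$ of the functions $g\in\Sigma(\beta,1)$ with $g(0)\ge1$ form a convex set. Let $\varphi$ be the element of least norm in its closure in $L^2(\mathbb B_R)$, extended by zero. Then $\int\varphi^2=\Lambda_R$, and $\int\varphi g\ge\Lambda_R$ for every such $g$. Define
\[
 F(\bX,\bY)=\frac1{nH^d}\sum_i\varphi(X_i/H)Y_i .
\]
Call a context \emph{quiet} if $|F|\le(1-\omega)t\Lambda_R$.

If $\mu_Q(0)\ge t$, then $u\mapsto\mu_Q(Hu)/t$ belongs to $\Sigma(\beta,1)$ and is at least one at zero. So $\E_QF=\int\varphi(u)\mu_Q(Hu)\,du\ge t\Lambda_R$ once $RH\le1/2$. Moreover $\operatorname{Var}_QF\le M\Lambda_R/(nH^d)=o(t^2)$. The case $\mu_Q(0)\le-t$ is symmetric. By Chebyshev's inequality, the probability of a quiet context tends to zero uniformly over the laws with $|\mu_Q(0)|\ge t$.

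\paragraph{Step 2: the rule.}
Let $K_0$ be a bounded, compactly supported signed kernel with integral one and vanishing moments of orders $1,\dots,\ell$. A product of the kernels in \citet[Section~1.2.2]{tsybakov2009} will do. With $h_0=n^{-1/(2\beta+d)}$, put
\[
 \widetilde\mu=\frac1{nh_0^d}\sum_iK_0(X_i/h_0)Y_i .
\]
Its bias and standard deviation are uniformly $O(h_0^\beta)=o(\kappa)$. Let $\check\mu$ be the projection of $\widetilde\mu$ onto $[-t,t]$ if the context is quiet, and let $\check\mu=\widetilde\mu$ otherwise. Projection does not increase the error when $|\mu_Q(0)|\le t$. Together with Step~1, this gives $\check\mu=\mu_Q(0)+o_p(\kappa)$ uniformly.

Let $T_n$ be the point of $[\check\mu\pm(1-\omega)\kappa]$ closest to $-\omega\kappa$. Then (i) holds, and
\begin{equation}\label{eq:soft}
 |T_n+\omega\kappa|=\bigl\{|\check\mu+\omega\kappa|-(1-\omega)\kappa\bigr\}_+ .
\end{equation}

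\paragraph{Step 3: all perturbed contexts are quiet.}
Given $D_n$, the statistic $F(\bX,\bY_b)$ is a Rademacher sum with variance $V_n=(nH^d)^{-2}\sum_i\varphi(X_i/H)^2Y_i^2$. We have $nH^dV_n\to\sigma^2\Lambda_R$ in probability. To see this, truncate $\varphi^2$ at a large constant, and apply Chebyshev's inequality to the bounded part and Markov's inequality to the remainder. By Hoeffding's inequality, the conditional probability that some perturbed context is not quiet is at most
\[
 2B\exp\Bigl\{-\frac{(1-\omega)^2t^2\Lambda_R^2}{2V_n}\Bigr\}
 \le2\exp\bigl[\{(1-\omega)^3-(1-\omega)^2+o_p(1)\}E_n\bigr]=o_p(1).
\]

\paragraph{Step 4: the interval misses.}
On a quiet context $|\check\mu|\le t$. By \eqref{eq:soft} and Step~3, with probability tending to one,
\begin{equation}\label{eq:quiet}
 \max_b|\muhat_b(0)+\omega\kappa|\le(a-5\omega)_+\kappa .
\end{equation}
Marginally, each perturbed context is an i.i.d.\ sample with regression function zero and bounded conditional second moment. Its value of $\check\mu$ is thus $o_p(\kappa)$, and \eqref{eq:soft} gives $\Pp\{\muhat_1(0)\ne-\omega\kappa\}\to0$. By Markov's inequality, the fraction of indices $b$ with $\muhat_b(0)\ne-\omega\kappa$ is $o_p(1)$. Combined with \eqref{eq:quiet}, this gives $\widehat s(0)=o_p(\kappa)$.

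On the original context, \eqref{eq:soft} gives $|\muhat(0)+\omega\kappa|=a'\kappa+o_p(\kappa)$, where $a'=(a+2\omega-1)_+\le2\omega$. The upper endpoint of $C_\alpha$ is therefore at most
\[
 \{-\omega+2a'+(a-5\omega)_++o_p(1)\}\kappa .
\]
We claim that $2a'+(a-5\omega)_+\le a$. This is clear if $a'=0$. If $a'>0$, then $a>1-2\omega>5\omega$, and the left side is at most $a-\omega$. So the upper endpoint is at most $(a-\omega+o_p(1))\kappa$, while $\mu(0)=a\kappa$. This proves (ii). \qed

\section{Proof of Corollary~\ref{cor:kernel}}

Take $m=\mu$ and $\|\by\|_{\bX}=\sum_iw_i(x)|y_i|$, and put
\[
 \kappa_n=h^\beta+(nh^d)^{-1/2},\qquad L_n=\kappa_nh^{-\beta}\ge1 .
\]
Then $J_n=1+nh^d\kappa_n^2\asymp1+nh^{2\beta+d}$. We show that the procedure has rate $\kappa_n$.

Partition $\mathbb B_1$ into $N_0$ Borel cells of positive volume and diameter at most $r_0$. With probability tending to one, each of the corresponding cells of $x+h\mathbb B_1$ contains at least a constant multiple of $nh^d$ features. This event depends only on $\bX$, and on it
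\begin{equation}\label{eq:weights}
 \sum_jw_j(u)=1,\qquad \sum_jw_j(u)^2\le\max_jw_j(u)\le\frac c{nh^d}\qquad\text{for }\|u-x\|\le h .
\end{equation}

\paragraph{Accuracy.}
Every $Q\in\cN(\beta,L_n)$ has $\mu_Q\in\Sigma(\beta,L+L_n)$ and conditional variance at most $C^{1/2}$. If \eqref{eq:weights} holds and $\|\by-\bY\|_{\bX}\le\delta$, then
\[
 |T(\bX,\by)-\mu_Q(x)|\le\delta+(L+L_n)h^\beta+\Bigl|\sum_iw_i(x)\{Y_i-\mu_Q(X_i)\}\Bigr| .
\]
By Chebyshev's inequality, the right side is $\delta+O_p(\kappa_n)$ uniformly in $Q$.

\paragraph{Pilot discrepancy.}
By \eqref{eq:weights}, $\E[\,|\muhat(X_i)-\mu(X_i)|\mid\bX]=O(\kappa_n)$ uniformly over the indices with $w_i(x)>0$. So the first term of $\Delta$ is $O_p(\kappa_n)$. For the second term, let $c_j=\sum_iw_j(X_i)$. Since $K(0)>0$, the weights at each $X_i$ sum to one, and
\[
 \widehat c=\frac1n\sum_{i,j}w_j(X_i)\{\mu(X_i)-\mu(X_j)\}+\frac1n\sum_j(1-c_j)\varepsilon_j .
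\]
The first term is at most $Lh^\beta$ in absolute value. To bound $c_j$, split $X_j+h\mathbb B_1$ into its $N_0$ cells. If a cell contains $k$ features, each of them has $w_j(X_i)\le K_{\max}/(kK_{\min})$. Hence $c_j\le N_0K_{\max}/K_{\min}$, and
\begin{equation}\label{eq:chat}
 \widehat c=O_p(h^\beta+n^{-1/2}).
\end{equation}
Thus $\Delta=O_p(\kappa_n)$, and the procedure has rate $\kappa_n$.

\paragraph{Conclusion.}
Coverage follows from Corollary~\ref{cor:rates}. In its proof we may take $M\ge L$. The event in Theorem~\ref{thm:coverage}(a) then also gives $\widehat q(x)\ge Lh^\beta\ge|b_n(x)|$. For the length, \eqref{eq:close} and \eqref{eq:weights} give
\[
 \max_b|\muhat_b(x)-\mu(x)|\le\Delta+Lh^\beta+\max_b\Bigl|\sum_iw_i(x)v_{i,b}\varepsilon_i\Bigr| .
\]
Since $\sum_iw_i(x)^2\varepsilon_i^2=O_p(1/(nh^d))$, Hoeffding's inequality bounds the last term by $O_p(\sqrt{\log B/(nh^d)})$. The condition on $B$ gives $\kappa_n=O(\sqrt{\log B/(nh^d)})$. Finally $\muhat(x)-\mu(x)=O_p(\kappa_n)$, and \eqref{eq:nest} completes the proof. \qed

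\section{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop:crossfit}]
Call a context of size $N$ \emph{marked} if its first label equals $q_0+\sum_{j\le N}q_jX_j$ for some rationals $q_0,\dots,q_N$ with $q_2\ne0$. At every query, the rule returns $1/N$ on a marked context. On any other context it returns the box-kernel estimate plus $N^{-2}\sum_jX_j$. In an i.i.d.\ context, $X_2$ has no atoms and is independent of $Y_1$ and of the other features. Such a context is therefore almost surely unmarked, which proves the first claim.

Now let the labels be signs, so that all box-kernel estimates are rational. Let the folds be $F_1,\dots,F_5$, and put $N=4n/5$. Almost surely, for $i\in F_k$,
\[
 \widehat m_i\in\mathbb Q+N^{-2}\sum_{j\notin F_k}X_j,\qquad \widehat c\in\mathbb Q-\tfrac45N^{-2}\sum_{j\le n}X_j .
\]
Hence $Y_{1,b}=v_{1,b}Y_1+(1-v_{1,b})\widehat m_1-v_{1,b}\widehat c$ is a rational number plus a rational combination of the features. The coefficient of $X_2$ is $N^{-2}$ times one of $4/5$, $6/5$ and $-4/5$. So every perturbed context is marked, and $\muhat_b(x)=1/n$ for all $b$. On the event $\muhat(x)>1/n$, the interval is $C_\alpha=[1/n,\,2\muhat(x)-1/n]$, which excludes $\mu(x)=0$. By the central limit theorem, the probability of this event tends to $1/2$.
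\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
The density is continuous and positive at zero, $\mu'$ is constant, and $K$ has order one. Also $nh/\log n\to\infty$ and $nh^{2\beta+1}=1$. So the stated assumptions hold. Note that $(nh)^{-1/2}=h^\beta$ and $h^\beta\sqrt{\log n}=o(h^{1+\nu})$.

Let $\phi(u)=\operatorname{sgn}(u)|u|^\nu$ and
\[
 G(s)=\frac12\int_{-1}^1u\,\phi(s+u)\,du=\frac12\int_0^1u\int_{s-u}^{s+u}\nu|z|^{\nu-1}\,dz\,du .
\]
Since $\nu<1$, the inner integral has its unique maximum at $s=0$. Thus $G$ is continuous, and $\overline G=\frac12\int_{-1}^1G$ satisfies $0<\overline G<G(0)$.

For $|s|\le1$, let $A_0(s)$, $A_1(s)$ and $A_2(s)$ be $(nh)^{-1}$ times the sums of $1$, $X_j/h-s$ and $\varepsilon_j$, respectively, over the indices with $|X_j/h-s|\le1$. Then
\[
 \muhat(sh)-sh=\frac{hA_1(s)+A_2(s)}{A_0(s)} .
\]
The three means are $1+O(h^\nu)$, $h^\nu G(s)$ and $0$. Each process is within $O_p((nh)^{-1/2})$ of its mean, uniformly in $s$. For $A_0$ and $A_1$, condition on the binomial number of features in $[-2h,2h]$, apply the Dvoretzky--Kiefer--Wolfowitz inequality, and integrate by parts. For $A_2$, order those features and apply Kolmogorov's maximal inequality. Therefore
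\[
 \muhat(sh)-sh=h^{1+\nu}\{G(s)+o_p(1)\}\qquad\text{uniformly in }|s|\le1 .
\]

In particular, $\muhat(0)-\mu(0)=h^{1+\nu}\{G(0)+o_p(1)\}$. Next,
\[
 \muhat_b(0)-\muhat(0)=\sum_iw_i(0)\{\muhat(X_i)-X_i\}-\sum_iw_i(0)\varepsilon_i+\sum_iw_i(0)v_{i,b}e_i .
\]
The first sum is $h^{1+\nu}\{\overline G+o_p(1)\}$ by the law of large numbers, and the second is $O_p(h^\beta)$. Since $\mu$ is Lipschitz, \eqref{eq:chat} applies with exponent one and gives $\widehat c=o_p(1)$. So $e_i=\varepsilon_i+o_p(1)$ uniformly over $|X_i|\le h$, and $\sum_iw_i(0)^2e_i^2=O_p(h^{2\beta})$. By Hoeffding's inequality, the third sum is $O_p(h^\beta\sqrt{\log n})$ uniformly in $b$. Only this sum depends on $b$, so $\widehat s(0)$ obeys the same bound. The half-width of $C_\alpha$ is therefore $h^{1+\nu}\{\overline G+o_p(1)\}$. With probability tending to one, this is smaller than $|\muhat(0)-\mu(0)|$.
\end{proof}

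\end{document}
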